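# Adaptive Mixtures of Control Variates: The Minimax Order of the Excess Variance for Lipschitz Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a mean from $n$ independent replications, using control variates indexed, possibly nonlinearly, by a compact subset of $\mathbb R^p$. Kim and Henderson proved a central limit theorem for a stochastic approximation estimator, provided that its iterates converge. We construct an unbiased sequential estimator that mixes controls. If the family is continuous in the parameter and has a square-integrable envelope, the estimator is asymptotically normal, with a deterministic variance no larger than the global minimum $v^*$ over the family. Suppose also that the parameter set lies in the unit ball, and that one square-integrable random variable, with upper quantile function $Q$, bounds the controlled output and its Lipschitz constant. Then, for every $n$, $n$ times the variance is at most
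$$v^*+256\int_0^1Q^2(u)\min\{1,p/(nu)\}\,du .$$
The estimator does not use $Q$. For every $n$, $p$ and $Q$, no unbiased estimator improves this remainder in the worst case by more than a universal factor. Under a moment bound of order $q>2$, and for $n\ge\max\{p,18\}$, the resulting rate is optimal among all estimators. These results count replications, not computing time. For fixed $p$, the finite-sample bound uses $O(n^{p+1})$ evaluations of the controls.

## 1 Introduction

Let $X$ be a real random variable whose mean $\mu$ is to be estimated by simulation. Along with $X$ the simulation produces a random element $Y$, and we are given a function $h$ with $Eh(Y,\theta)=0$ for all $\theta$ in a compact set $\Theta\subset\mathbb R^p$. Each $X(\theta)=X-h(Y,\theta)$ then has mean $\mu$. Write $v(\theta)$ for its variance and $v^*=\min_\Theta v$. Someone who knew the best parameter would obtain variance $v^*/n$ from $n$ replications. We ask how close one can come without that knowledge.

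Kim and Henderson [2004, 2007] tune $\theta$ by stochastic approximation. Their main result is Theorem 9 of the 2004 paper, whose numbering we follow. It assumes smoothness and moment conditions, together with almost sure convergence of the iterates to some $\theta^*$. It concludes that the estimator is unbiased and asymptotically a normal mixture with variance $v(\theta^*)$. Their sufficient conditions for convergence involve fourth moments and a discrete set of critical points, and they locate $\theta^*$ only among those points. Their confidence intervals require $\theta^*$ to be deterministic. The theorem gives no bound at a finite runlength.

We improve on this theorem with a different estimator $\mu_n$, which applies a convex combination of controls to each replication. Our first result, Theorem 4, needs only continuity in $\theta$ and a square-integrable envelope, both of which follow from the assumptions of Kim and Henderson. It gives unbiasedness, a strong law, convergence of the scaled variance, and a central limit theorem with a deterministic variance $\sigma^2\le v^*$. When $\sigma>0$ it also gives confidence intervals.

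Our main result identifies the cost of adaptation at every runlength. Scale $\Theta$ into the unit ball. Let a square-integrable $G$ bound both the size and the Lipschitz constant of $\theta\mapsto X(\theta)$, and let $Q$ be the upper quantile function of $G$. Theorem 5 states that
$$n\operatorname{var}\mu_n\le v^*+256\,\rho_n(Q),\qquad \rho_n(Q)=\int_0^1Q^2(u)\min\Big\{1,\frac p{nu}\Big\}\,du. \tag{1}$$
Theorem 6 exhibits a smooth family for which every unbiased estimator has worst-case excess at least a universal constant times $\rho_n(Q)$, whatever $n$ and $Q$ may be. If we know only that $\|G\|_q\le1$ for some $q\in(2,\infty]$, then for $n\ge\max\{p,18\}$ the minimax excess over *all* estimators has order
$$r_{n,p,q}=\Big[\frac pn\min\Big\{\frac q2,\ \log\frac{en}p\Big\}\Big]^{1-2/q}. \tag{2}$$
One estimator attains all of these rates, without knowing $n$, $q$ or $Q$.

Lapeyre and Lelong [2011] relax the integrability conditions in adaptive central limit theorems, but retain a convergent parameter sequence. Portier and Segers [2019] and Leluc et al. [2021] analyze least squares with many linear controls, under leverage or boundedness conditions. The closest finite-sample results for nonlinear controls are those of Belomestny et al. [2022] on empirical variance minimization. They concern bounded classes, and their fast rates for the excess variance rest on further structure, such as convexity or a perfect control. Lee and Ma [2024] bound the error of adaptive off-policy estimators by the regret of an online regression method, and we use the same kind of reduction.

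Our construction borrows from the literature on aggregation. The weighting rule is a form of AdaHedge [de Rooij et al., 2014], combined with the exp-concavity of squared error [Kivinen and Warmuth, 1999]. The tree of learners is due to Cesa-Bianchi et al. [2017], following Gaillard and Gerchinovitz [2015]; see Liautaud et al. [2024] for a parameter-free chaining method. For $G$ bounded by a known constant, an upper bound of order $p\log n/n$ already follows from exponential weights on a net. Results for unbounded data include Audibert [2009] for finite sets of bounded predictors, Mendelson [2017] under equivalence of norms, and Moulin et al. [2025] for finitely many experts. To our knowledge, the bound (1) and the matching lower bounds are new. Lower bounds for prediction do not give the latter, because an estimator of $\mu$ need not learn a control at all.

Section 2 shows why mixing is needed. Section 3 contains the assumptions and the weighting rule, and Section 4 defines and analyzes the estimator. Section 5 gives the lower bounds, Section 6 discusses computation, and Section 7 concludes.

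Throughout, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^p$ and $B$ is its closed unit ball. Logarithms are natural, and we make no attempt to optimize constants.

## 2 A Motivating Example

Take $\Theta=[-1,1]$, let $Y=(\omega,\omega')$ be a pair of independent random signs, and put
$$h(Y,\theta)=\omega\cos\theta+\omega'\sin\theta .$$
If $X=\omega\cos1$, then $v^*=(1-\cos1)^2>0$, while the average of $X(1)$ and $X(-1)$ has variance zero. So mixing can lower the variance to first order.

Mixing matters even if we only aim to match $v^*$. Call an estimator a *selection estimator* if it has the form $T=\sum_{k=1}^nc_kX_k(\theta_{k-1})$, where the $c_k$ are constants summing to 1, and $\theta_{k-1}\in\Theta$ depends only on the first $k-1$ replications and on independent randomization. Stochastic approximation is of this form. So is two-stage variance minimization, even with exact global optimization. The following is the counterpart of a well-known fact about selectors in regression; see Juditsky et al. [2008].

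**Proposition 1** *For the above $h$, every $n$ and every selection estimator $T$, there is a law of $(X,Y)$ with $|X|=1$ under which $n\operatorname{var}T\ge v^*+1/(4\sqrt n)$.*

**Proof.** Let $\epsilon=1/(4\sqrt n)$. Under $P_\pm$, let $(X,\omega')$ be a pair of mean-zero signs with $EX\omega'=\pm\epsilon$, independent of $\omega$. Then $v(\theta)=2\mp2\epsilon\sin\theta$ and $v^*=2-2\epsilon\sin1$.

The Kullback–Leibler divergence between the two laws is $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. By Pinsker's inequality, the laws of $n$ replications are within $1/3$ in total variation. Hence the average over $P_\pm$ of $Ev(\theta_{k-1})-v^*$ is
$$2\epsilon\Big[\sin1-\tfrac12(E_+\sin\theta_{k-1}-E_-\sin\theta_{k-1})\Big]\ge\tfrac43\epsilon\sin1\ge\epsilon .$$
The result follows because $\operatorname{var}T=\sum_kc_k^2Ev(\theta_{k-1})$ and $\sum_kc_k^2\ge1/n$. ■

On these same problems, (1) holds with $G=3$ and gives a remainder of order $\log(en)/n$.

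## 3 Preliminaries

After a translation and a rescaling we may assume that $0\in\Theta\subseteq B$. The function $h$ is measurable.

**Assumption B1** The set $\Theta$ is compact, and $h(y,\cdot)$ is continuous for every $y$. Also $EX^2<\infty$, $E\sup_\theta h^2(Y,\theta)<\infty$, and $Eh(Y,\theta)=0$ for all $\theta\in\Theta$.

**Assumption B2** There are a constant $c$ and a square-integrable $G=G(X,Y)$ such that, almost surely, for all $\theta,\theta'\in\Theta$,
$$|X(\theta)-c|\le G\qquad\text{and}\qquad|X(\theta)-X(\theta')|\le G\|\theta-\theta'\| .$$

**Remark 1** Kim and Henderson assume that $h(Y,\cdot)$ has a Lipschitz constant $K(Y)$, and that $K(Y)\sup_\theta|X(\theta)|$ is integrable. Since
$$\sup_\theta X^2(\theta)\le X^2(0)+2K(Y)\sup_\theta|X(\theta)|,$$
their conditions A1–A4 imply **B1**. If also $EK^2(Y)<\infty$, then **B2** holds with $c=0$ and $G=|X(0)|+K(Y)$.

Let $Q(u)=\inf\{x\ge0:P(G>x)\le u\}$. Then $Q$ is nonincreasing, and $Q(U)$ has the law of $G$ when $U$ is uniform on $(0,1)$. Put
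$$W(u)=\int_0^uQ^2(s)\,ds,\qquad f_n(u)=\min\{1,p/(nu)\},$$
so that $\rho_n(Q)=\int_0^1Q^2f_n$. By dominated convergence, $\rho_n(Q)\to0$.

A *mixture* is a finitely supported probability measure $\nu$ on $\Theta$, and we identify $\theta$ with the unit mass at $\theta$. Define
$$X(\nu)=\int X(\theta)\,\nu(d\theta),\qquad v(\nu)=\operatorname{var}X(\nu),\qquad\sigma^2=\inf_\nu v(\nu)\le v^* .$$
The replications $(X_k,Y_k)$ are i.i.d., and $\mathcal F_k$ is the $\sigma$-field generated by the first $k$ of them.

We next describe a rule for weighting $N$ candidates. At step $k$ it announces a probability vector $w_k$, and then receives inputs $x_k\in\mathbb R^N$. If $N=1$ the weight is 1. Otherwise let $L_{k,i}=\sum_{l\le k}x_{l,i}^2$ and
$$\Phi_k(\tau)=-\tau\log\Big(\frac1N\sum_{i=1}^Ne^{-L_{k,i}/\tau}\Big),\qquad\Phi_k(0)=\min_iL_{k,i}.$$
Starting from $\Delta_0=0$, the rule sets
$$\tau_k=\frac{\Delta_{k-1}}{\log N},\qquad w_{k,i}\propto e^{-L_{k-1,i}/\tau_k},$$
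$$\ell_k=\Phi_k(\tau_k)-\Phi_{k-1}(\tau_k),\qquad\Delta_k=\Delta_{k-1}+\big[(w_k^\top x_k)^2-\ell_k\big]^+ .$$
When $\tau_k=0$, the weights are uniform on the minimizers of $L_{k-1,i}$.

The next lemma is a variant of the analysis of de Rooij et al. [2014]. What matters for us is that it holds for all thresholds $a$ at once.

**Lemma 2** *Suppose that $b_k\ge\max_ix_{k,i}^2$ and $r_k\ge\max_ix_{k,i}^2-\min_ix_{k,i}^2$. Then for all $n$, $i$ and $a\ge0$,*
$$\sum_{k=1}^n\big[(w_k^\top x_k)^2-x_{k,i}^2\big]\le(4\log N+2)a+2\sum_{k=1}^nr_k1\{b_k>a\}.$$

**Proof.** We may assume that $N\ge2$. By the power mean inequality, $\Phi_k(\tau)$ is nondecreasing in $\tau$. Since $\tau_k$ is nondecreasing and $\Phi_0=0$,
$$\sum_{k=1}^n\ell_k\le\Phi_n(\tau_n)\le L_{n,i}+\tau_n\log N\le L_{n,i}+\Delta_n .$$
So the left side in the lemma is at most $2\Delta_n$.

Let $d_k=\Delta_k-\Delta_{k-1}$. We have $\ell_k\ge\min_ix_{k,i}^2$ and $(w_k^\top x_k)^2\le\max_ix_{k,i}^2$, so $d_k\le\min\{r_k,b_k\}$. The function $e^{-x^2/\tau}$ is concave on $\{x^2\le\tau/2\}$. If $\tau_k>2a$ and $b_k\le a$, Jensen's inequality therefore gives
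$$e^{-\ell_k/\tau_k}=\sum_iw_{k,i}e^{-x_{k,i}^2/\tau_k}\le e^{-(w_k^\top x_k)^2/\tau_k},$$
and so $d_k=0$.

Let $l$ be the last step up to $n$ with $\tau_l\le2a$; it exists because $\tau_1=0$. Then $\Delta_{l-1}\le2a\log N$ and $d_l\le a+r_l1\{b_l>a\}$. For $k>l$ we have $d_k\le r_k1\{b_k>a\}$. Adding these bounds completes the proof. ■

In our application the candidates are mixtures. We center the inputs at the previous observation, so that neither $\mu$ nor $c$ has to be known.

**Lemma 3** *Assume **B1**, and let $G$ be square integrable with $\sup_\theta|X(\theta)-c|\le G$. Run the rule over steps $k=k_0,\dots,n$, where $k_0\ge2$, with inputs*
$$x_{k,i}=X_k(\nu_{k,i})-X_{k-1}(0),\qquad i=1,\dots,N.$$
*Here the $\nu_{k,i}$ are $\mathcal F_{k-1}$-measurable mixtures on a fixed finite set. Suppose that $|x_{k,i}-x_{k,i'}|\le\gamma G_k$ for all $k,i,i'$, and let $\bar\nu_k=\sum_iw_{k,i}\nu_{k,i}$. Then for every $i$ and $u\in(0,1]$,*
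$$\sum_{k=k_0}^nE\big[v(\bar\nu_k)-v(\nu_{k,i})\big]\le\Big(\frac{16\log N+8}u+16\gamma n\Big)W(u).$$

**Proof.** For an $\mathcal F_{k-1}$-measurable mixture $\nu$,
$$E\big[(X_k(\nu)-X_{k-1}(0))^2\,\big|\,\mathcal F_{k-1}\big]=v(\nu)+(\mu-X_{k-1}(0))^2 .$$
The last term does not involve $\nu$. Hence the sum to be bounded is the expectation of the left side in Lemma 2.

Let $H_k=\max\{G_k,G_{k-1}\}$. Since $|x_{k,i}|\le2H_k$, we may take $b_k=4H_k^2$ and $r_k=4\gamma H_k^2$. Choose $a=4Q^2(u)$. Then $a\le4W(u)/u$, and
$$EH_k^21\{H_k>Q(u)\}\le2EG^21\{G>Q(u)\}\le2W(u).$$
Now apply Lemma 2. ■

## 4 Adaptive Mixtures

We first arrange $\Theta$ in a tree. Let $\Theta_0=\{0\}$. For $j\ge1$, extend $\Theta_{j-1}$ to a maximal subset $\Theta_j$ of $\Theta$ whose pairwise distances exceed $2^{-j}$. Every point of $\Theta$ is then within $2^{-j}$ of $\Theta_j$.

The nodes of the tree are the pairs $(j,z)$ with $z\in\Theta_j$. The parent of $(j+1,z')$ is $(j,z)$, where $z$ is a nearest point of $\Theta_j$ to $z'$. Every node $(j,z)$ has the child $(j+1,z)$, and all of its descendants lie within $2^{1-j}$ of $z$. Comparing volumes shows that a node has at most $5^p$ children and that $|\Theta_j|\le(1+2^{j+1})^p$.

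A *depth sequence* is a deterministic nondecreasing sequence of integers $J_k$ with $J_1=0$. Our standard choice is
$$J_k^*=\max\{0,\lfloor\log_2(k/p)\rfloor\}.$$
Each node $(j,z)$ has its own copy of the weighting rule, whose candidates are its children. That copy starts at the first step with $J_k>j$. One further copy, with two candidates, starts at step 2.

**Adaptive Mixture Algorithm**

Initialization: Set $\nu_1=\alpha_1=\beta_1$ equal to the unit mass at $0$, and generate $(X_1,Y_1)$.

For $k=2$ to $n$

1. Let $\beta_k(J_k,z)$ be the unit mass at $z$, for $z\in\Theta_{J_k}$. For $j=J_k-1,\dots,0$ and $z\in\Theta_j$, let $\beta_k(j,z)$ be the weighted average of the mixtures of the children of $(j,z)$. Put $\beta_k=\beta_k(0,0)$.
2. Let $\alpha_k$ minimize the empirical variance of $X_1(\nu),\dots,X_{k-1}(\nu)$ over mixtures $\nu$ on $\Theta_{J_k}$. This is a convex quadratic program. Take the solution of least Euclidean norm.
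3. Let $\nu_k$ be the weighted average of $\alpha_k$ and $\beta_k$ given by the further copy of the rule.
4. Generate $(X_k,Y_k)$. Give each running copy the inputs $X_k(\nu)-X_{k-1}(0)$, where $\nu$ ranges over its candidates.

Next $k$

Set $\mu_n=n^{-1}\sum_{k=1}^nX_k(\nu_k)$ and $S_n^2=n^{-1}\sum_{k=1}^n(X_k(\nu_k)-\mu_n)^2$.

The mixture $\alpha_k$ will give the limit theorem, and $\beta_k$ the finite-sample bound. Since $\nu_k$ is $\mathcal F_{k-1}$-measurable, the terms $X_k(\nu_k)-\mu$ are martingale differences. Under **B1**, therefore,
$$E\mu_n=\mu,\qquad n\operatorname{var}\mu_n=\frac1n\sum_{k=1}^nEv(\nu_k). \tag{3}$$
Apply Lemma 3 to Step 3, with $N=2$, $\gamma=2$ and $u=1/n$. For any $G$ as in that lemma, we obtain
$$n\operatorname{var}\mu_n\le\min\Big\{\frac1n\sum_{k=1}^nEv(\alpha_k),\ \frac1n\sum_{k=1}^nEv(\beta_k)\Big\}+52\,W(1/n). \tag{4}$$

We shall use the uniform strong law [Shapiro, 2003, Proposition 7]. It states that if a random function on a compact subset of Euclidean space is continuous and is dominated by an integrable random variable, then averages of i.i.d. copies converge uniformly to its mean, almost surely.

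**Theorem 4** *Assume **B1**, and let $J_k\to\infty$. Then $\mu_n$ is unbiased, $\mu_n\to\mu$ a.s., and*
$$n\operatorname{var}\mu_n\to\sigma^2,\qquad\sqrt n(\mu_n-\mu)\Rightarrow\sigma N(0,1).$$
*Moreover $S_n\to\sigma$ in probability. In particular, if $\sigma>0$ then $\sqrt n(\mu_n-\mu)/S_n\Rightarrow N(0,1)$.*

**Proof.** Take $c=0$ and $G=\sup_\theta|X(\theta)|$. The martingale differences in (3) have variances at most $EG^2$, so $\sum_k(X_k(\nu_k)-\mu)/k$ converges a.s. Kronecker's lemma gives the strong law.

Apply the uniform strong law to $X(\theta)$ and to $X(\theta)X(\theta')$. The empirical covariance of $X(\theta)$ and $X(\theta')$ then converges to the true covariance, uniformly on $\Theta\times\Theta$, a.s. The variance of a mixture is an average of these covariances, so the empirical variance of $X(\nu)$ converges to $v(\nu)$ uniformly over all mixtures. Hence
$$v(\alpha_k)-\min\{v(\nu):\nu\text{ a mixture on }\Theta_{J_k}\}\to0\quad\text{a.s.}$$
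The minimum tends to $\sigma^2$, because the nets become dense and $\theta\mapsto X(\theta)$ is continuous in $L^2$. By bounded convergence, $Ev(\alpha_k)\to\sigma^2$. Since $W(1/n)\to0$ and $v(\nu_k)\ge\sigma^2$, (3) and (4) give $n\operatorname{var}\mu_n\to\sigma^2$.

Let $\xi=\xi(X,Y)$ be the element of least norm in the $L^2$ closure of the convex set $\{X(\nu)-\mu\}$. It has mean zero and variance $\sigma^2$. The projection inequality gives
$$E(X(\nu)-\mu-\xi)^2\le v(\nu)-\sigma^2$$
for every mixture $\nu$. The variables $D_k=X_k(\nu_k)-\mu-\xi(X_k,Y_k)$ are martingale differences, so
$$E\Big(\frac1{\sqrt n}\sum_{k=1}^nD_k\Big)^2=\frac1n\sum_{k=1}^nED_k^2\le n\operatorname{var}\mu_n-\sigma^2\to0 .$$
The central limit theorem now follows from the one for the i.i.d. variables $\xi(X_k,Y_k)$.

Finally, the empirical standard deviation is a seminorm. Thus $S_n$ differs from the empirical standard deviation of the $\xi(X_k,Y_k)$ by at most $(n^{-1}\sum_kD_k^2)^{1/2}$, which tends to 0 in probability. ■

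**Remark 2** Theorem 4 also applies to the enlarged family $\lambda h(y,\theta)$ with $|\lambda|\le L$. As $L\to\infty$, the corresponding $\sigma^2$ decreases to the residual variance of $X$ after projection on the closed linear span of the controls.

We come to the main result.

**Theorem 5** *Assume **B1** and **B2**, and suppose that $J_k\le J_k^*$ for all $k$. Then for every $n\ge1$,*
$$n\operatorname{var}\mu_n\le v^*+248\,\rho_n(Q)+\frac{4EG^2}n\sum_{k=1}^n2^{-J_k}. \tag{5}$$
*If $J_k=J_k^*$ for all $k$, then $n\operatorname{var}\mu_n\le v^*+256\,\rho_n(Q)$.*

**Proof.** Let $\theta^*$ minimize $v$ over $\Theta$. Let $z_{J_n}$ be a nearest point of $\Theta_{J_n}$ to $\theta^*$, and let $(j,z_j)$, $j<J_n$, be the ancestors of $(J_n,z_{J_n})$. Then $\|z_j-\theta^*\|\le2^{1-j}$. For $k\le n$,
$$v(\beta_k)-v^*=\sum_{j<J_k}\big[v(\beta_k(j,z_j))-v(\beta_k(j+1,z_{j+1}))\big]+\big[v(z_{J_k})-v(\theta^*)\big]. \tag{6}$$
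By **B2** and the Cauchy–Schwarz inequality,
$$v(z)-v(\theta^*)=\operatorname{cov}\big(X(z)-X(\theta^*),\,X(z)+X(\theta^*)-2c\big)\le2\|z-\theta^*\|EG^2 .$$
So the last bracket in (6) is at most $4\cdot2^{-J_k}EG^2$.

Now fix $j<J_n$. The candidates at $(j,z_j)$ are supported within $2^{1-j}$ of $z_j$, so Lemma 3 applies with $\gamma=2^{2-j}$ and $N\le5^p$. Take $u=u_j=2^jp/n$, which is at most 1. Since $16p\log5+8\le34p$,
$$\sum_{k\le n:\,J_k>j}E\big[v(\beta_k(j,z_j))-v(\beta_k(j+1,z_{j+1}))\big]\le98\,n\,2^{-j}W(u_j).$$
Summing a geometric series gives $\sum_{j\ge0}2^{-j}1\{u\le u_j\}\le2f_n(u)$, and hence
$$\sum_{j<J_n}2^{-j}W(u_j)\le2\rho_n(Q).$$
Averaging (6) over $k$ therefore yields
$$\frac1n\sum_{k=1}^nEv(\beta_k)\le v^*+196\,\rho_n(Q)+\frac{4EG^2}n\sum_{k=1}^n2^{-J_k}.$$
Since $W(1/n)\le\rho_n(Q)$, (4) gives (5).

For the standard depths, $2^{-J_k^*}\le2f_n(k/n)$. The last term in (5) is then at most $8\int_0^1Q^2\int_0^1f_n$. Both $Q^2$ and $f_n$ are nonincreasing, so Chebyshev's integral inequality bounds this by $8\rho_n(Q)$. ■

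**Example 1** In the absorbing Markov chain example of Kim and Henderson [2004, Section 7], $G$ can be taken to be a constant multiple of one plus the absorption time. This has a geometric tail, so $Q(u)=O(\log(e/u))$. With the standard depths, $n\operatorname{var}\mu_n\le v^*+O((\log n)^3/n)$, whatever the critical points of $v$ may be.

## 5 Lower Bounds

In this section $\Theta=B$, and $Q$ is any nonnegative, nonincreasing, square-integrable function on $(0,1)$. Given $h$, let $\mathcal P(Q)$ be the set of laws of $(X,Y)$ for which **B1** and **B2** hold with $c=0$ and with $G$ stochastically no larger than $Q(U)$.

An *estimator* is any function $T$ of $n$ replications and independent randomization. It may depend on $h$, $Q$ and $n$. Its *excess* under $P$ is
$$R(T,P)=nE_P(T-\mu)^2-v^* .$$
With the standard depths, Theorem 5 gives $R(\mu_n,P)\le256\rho_n(Q)$ on $\mathcal P(Q)$, for every $h$.

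**Theorem 6** *For every $p$ and every norm there is a family $h$, infinitely differentiable in $\theta$, such that the following hold for all $Q$.*

*(i) For $n\ge1$, every estimator that is unbiased on $\mathcal P(Q)$ satisfies*
$$\sup_{P\in\mathcal P(Q)}R(T,P)\ge2^{-22}\rho_n(Q).$$

*(ii) For $n\ge18$, every estimator satisfies*
$$\sup_{P\in\mathcal P(Q)}R(T,P)\ge2^{-43}\rho_n\big(\min\{Q,Q(17/n)\}\big).$$

The difficulty is that the leading term $v^*$ has to be matched exactly. We encode $p$ signs at each scale of $\Theta$. Knowing the signs reduces the variance by at least $\Gamma/2$, for a certain quantity $\Gamma$, while the data allow an unbiased estimator to gain at most $\Gamma/4$.

We begin with $h$. By a volume argument there are points $z_s\in\frac12B$, indexed by $s\in\{-1,1\}^p$, with pairwise distances exceeding $1/4$. For a word $\mathbf s=(s_0,\dots,s_j)$ of such sign vectors, put
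$$z(\mathbf s)=\sum_{l=0}^j8^{-l}z_{s_l}.$$
The balls $z(\mathbf s)+8^{-j-1}B$ shrink to nested subsets as the word is extended. They lie in $\frac58B$, and they are disjoint for distinct words of equal length. If $\mathbf s'$ extends $\mathbf s$, then $\|z(\mathbf s')-z(\mathbf s)\|\le\frac478^{-j-1}$.

Let $\psi:\mathbb R^p\to[0,1]$ be smooth and 4-Lipschitz, equal to 1 on $\frac47B$, and supported in the interior of $B$. One obtains such a function by mollifying $\min\{1,(11/3-4\|\theta\|)^+\}$. For $j\ge0$ and $1\le i\le p$, define
$$\epsilon_j=\frac{8^{-j}}{32},\qquad\phi_{j,i}(\theta)=\epsilon_j\sum_{\mathbf s=(s_0,\dots,s_j)}s_j(i)\,\psi\big(8^{j+1}(\theta-z(\mathbf s))\big).$$
The summands have disjoint supports. Thus $\phi_{j,i}$ is smooth, 1-Lipschitz and bounded by $1/32$, and it vanishes on the boundary of $B$. For a word $\mathbf s=(s_0,\dots,s_J)$ and $j\le J$,
$$\phi_{j,i}(z(\mathbf s))=\epsilon_js_j(i). \tag{7}$$
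For $y=(g,j,i,\omega)$ with $g\ge0$ and $\omega=\pm1$, set
$$h(y,\theta)=g\,\omega\,\phi_{j,i}(\theta).$$
Whenever $|X|\le g$, the inequalities in **B2** hold with $c=0$ and $G=2g$.

Next we define the laws. Fix $M\in(0,\infty)$. Let $g(u)=\frac12\min\{Q(2u),M\}$ for $u<1/2$, and let $g(u)=0$ otherwise. Let $j(u)$ be the least $j\ge0$ with $u\le64^jp/n$, let $J=j(1)$, and put $\epsilon(u)=\epsilon_{j(u)}$. Then
$$\epsilon^2(u)\ge2^{-16}f_n(u). \tag{8}$$

For $|t|\le1/M$ and $\mathbf s=(s_0,\dots,s_J)$, the law $P_{t,\mathbf s}$ is generated as follows. Draw $(U,Z)\in(0,1)\times\{-1,1\}$ with density proportional to $e^{tg(U)Z}$. Independently draw $I$ uniformly from $\{1,\dots,p\}$. Put $m=E[Z\mid U]=\tanh(tg(U))$, and draw a sign $\omega$ with
$$E[\omega\mid U,I,Z]=s_{j(U)}(I)\,\epsilon(U)\,(Z-m).$$
Finally set
$$X=g(U)Z,\qquad Y=(g(U),j(U),I,\omega).$$

Since $|tg|\le1/2$, we have $|m|\le1/2$, and the density of $U$ lies between $1/2$ and $2$. For $x\ge0$, therefore, $P(2g(U)>x)$ is at most the Lebesgue measure of $\{Q>x\}$. Also $E[\omega\mid U,I]=0$, so every control has mean zero. Hence $P_{t,\mathbf s}\in\mathcal P(Q)$.

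The quantities
$$\mu(t)=EX,\qquad V(t)=\operatorname{var}X,\qquad\Gamma(t)=Eg^2(U)\epsilon^2(U)$$
do not depend on $\mathbf s$, and $\mu'(t)=V(t)$. By (8) and a change of variable,
$$\Gamma(t)\ge2^{-17}\int_0^1g^2f_n\ge2^{-20}\rho_n(\min\{Q,M\}). \tag{9}$$
By (7), the control $h(Y,z(\mathbf s))$ has variance $\Gamma(t)$. Its covariance with $X$ is $Eg^2\epsilon^2(1-m^2)\ge\frac34\Gamma(t)$. Thus, under $P_{t,\mathbf s}$,
$$v^*\le V(t)-\Gamma(t)/2. \tag{10}$$

Let $\bar P_t$ be the law of $(U_k,I_k,Z_k,\omega_k)_{k\le n}$ when $\mathbf s$ is first chosen uniformly at random. The following lemma is proved in the appendix.

**Lemma 7** *The Fisher information $\mathcal I(t)$ of the family $\bar P_t$ is at most $nV(t)+n\Gamma(t)/4$.*

We also need the van Trees inequality [Gill and Levit, 1995]. Let $\lambda$ be an absolutely continuous prior density on a compact interval, vanishing at the endpoints. For a smooth model and a smooth function $\mu(t)$, every estimator satisfies
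$$\int E_t(T-\mu(t))^2\lambda(t)\,dt\ge\frac{(\int\mu'\lambda)^2}{\int\mathcal I\lambda+\int(\lambda')^2/\lambda}.$$
In our model $d\bar P_t/d\bar P_0$ is smooth in $t$, bounded away from $0$ and $\infty$, and has a bounded derivative. So this inequality and the Cramér–Rao inequality both apply.

**Proof of Theorem 6.** Write $R$ for the supremum of the excess. The class contains a law with $X=g=0$, so $R\ge0$. We may therefore assume that the claimed lower bound is positive. We repeatedly use $V^2/(V+b)\ge V-b$ for $V>0$ and $b\ge0$.

For (i), $T$ has mean $\mu(t)$ under $\bar P_t$. The Cramér–Rao inequality at $t=0$ and Lemma 7 give
$$n\bar E_0(T-\mu(0))^2\ge\frac{V^2(0)}{V(0)+\Gamma(0)/4}\ge V(0)-\frac{\Gamma(0)}4 .$$
By (10), the average over $\mathbf s$ of $R(T,P_{0,\mathbf s})$ is at least $\Gamma(0)/4$. Apply (9) and let $M\to\infty$.

For (ii), take $M=Q(17/n)$ and the prior $\lambda(t)=M\cos^2(\pi Mt/2)$ on $[-1/M,1/M]$. It has $\int(\lambda')^2/\lambda=\pi^2M^2$. Let $\bar V$ and $\bar\Gamma$ be the prior means of $V$ and $\Gamma$. By the van Trees inequality and Lemma 7, $n$ times the Bayes risk of $T$ is at least $\bar V-\bar\Gamma/4-\pi^2M^2/n$. With (9) and (10), this gives
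$$R\ge2^{-22}\rho_n(\min\{Q,M\})-10M^2/n. \tag{11}$$

To absorb the last term, consider two further laws $P_0$ and $P_1$, both with $j=0$ and $i=1$. Put $d=M/64$.

- With probability $16/n$, $(g,\omega,X)=(M/32,1,0)$.
- With probability $1/n$, $(g,\omega)=(M/2,-1)$, and $X=0$ under $P_0$ while $X=d$ under $P_1$.
- Otherwise $(g,\omega,X)=(0,1,0)$.

Then $Eg\omega=0$. Also $2g\le M$, and $g$ vanishes outside an event of probability $17/n$. So both laws belong to $\mathcal P(Q)$.

Under $P_0$ we have $\mu=0$, and a boundary point of $B$ shows that $v^*=0$. Under $P_1$ we have $\mu=d/n$. At a point where $\phi_{0,1}=-1/32$, the variable $X(\theta)$ under $P_1$ equals $d/16$ in the first case and 0 otherwise. Hence $v^*\le d^2/(16n)$ under $P_1$.

The two sample laws agree on the event that the second case never occurs, which has probability $(1-1/n)^n\ge1/4$. Since $T^2+(T-d/n)^2\ge d^2/(2n^2)$,
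$$2R\ge\frac{d^2}{8n}-\frac{d^2}{16n},\qquad\text{that is,}\qquad R\ge2^{-17}\frac{M^2}n .$$
Substituting in (11) gives $2^{-22}\rho_n(\min\{Q,M\})\le(1+10\cdot2^{17})R\le2^{21}R$. ■

**Corollary 8** *Let $2<q\le\infty$ and $n\ge p$, and define $r_{n,p,q}$ by (2). Under **B1** and **B2**, with the standard depths,*
$$n\operatorname{var}\mu_n\le v^*+256\|G\|_q^2\,r_{n,p,q}.$$
*If also $n\ge18$, then for the family of Theorem 6 every estimator has worst-case excess at least $2^{-49}r_{n,p,q}$ over the laws that satisfy **B1** and **B2** with $\|G\|_q\le1$.*

**Proof.** Define $\kappa$ by $1/\kappa=1-2/q$. Then
$$\int_0^1f_n^\kappa=\frac pn\Big(1+\int_1^{n/p}x^{-\kappa}dx\Big).$$
The inner integral lies between one half of $\min\{\log(n/p),(q-2)/2\}$ and that minimum. Hence $r_{n,p,q}/2\le\|f_n\|_\kappa\le r_{n,p,q}$. Hölder's inequality gives $\rho_n(Q)\le\|G\|_q^2\|f_n\|_\kappa$, which proves the upper bound.

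For the lower bound, put $\tilde f(u)=f_n(\max\{u,17/n\})$, so that $f_n/17\le\tilde f\le f_n$. Take $Q^2=(\tilde f/\|\tilde f\|_\kappa)^{\kappa-1}$. Then $\|Q\|_q=1$ and $Q\le Q(17/n)$. Moreover
$$\rho_n(Q)\ge\int_0^1Q^2\tilde f=\|\tilde f\|_\kappa\ge r_{n,p,q}/34 .$$
Now apply Theorem 6(ii). ■

Thus for each fixed finite $q$ the minimax excess has order $(p/n)^{1-2/q}$, with no logarithmic factor. For bounded $G$ it has order $(p/n)\log(en/p)$.

## 6 Computational Effort

The algorithm evaluates $h(Y_k,\theta)$ only for $k\le n$ and $\theta\in\Theta_{J_n}$. With the standard depths and $n\ge p$, this is at most $n(1+2n/p)^p$ evaluations, far more than stochastic approximation uses. Theorem 4 allows the number of evaluations per replication to grow arbitrarily slowly, and (5) bounds the resulting loss.

Without more structure on $h$, the bound (1) cannot be had cheaply. Call a procedure an *$N$-query procedure* if it observes $X_1,\dots,X_n$, and learns about $h$ and the $Y_k$ only through at most $N$ adaptively chosen evaluations of $h(Y_k,\theta)$ and its gradient.

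**Proposition 9** *Let $\Theta=B$ and $1/n\le\delta\le1/9$. Suppose that an $N$-query procedure has excess at most $\delta$ on every problem with $h$ smooth in $\theta$ that satisfies **B1** and **B2** with $G=1$. Then $N\ge\delta(72\delta)^{-p}$.*

**Proof.** Let $\eta=9\delta$. Choose at least $(8\eta)^{-p}$ points of $B$ with pairwise distances exceeding $8\eta$, and let $a$ be uniform among them. Independently let $\mu$ be uniform on $(0,1)$. Take $X$ to be Bernoulli with mean $\mu$, and put
$$Y=X-\mu,\qquad h(y,\theta)=\eta\,y\,\psi\big((\theta-a)/(4\eta)\big).$$
Then **B1** and **B2** hold with $G=1$. Also $v^*=(1-\eta)^2\mu(1-\mu)$, which has mean at most $(1-\eta)/6$.

Let $T_0$ be the output when every query is answered by zero. It depends only on the $X_k$ and the randomization. Hence $E(T_0-\mu)^2\ge1/(6(n+2))$, the Bayes risk for a uniform prior.

The run that produces $T_0$ is independent of $a$, and the possible bumps have disjoint supports. Given that run and $\mu$, the actual output therefore equals $T_0$ with probability at least $1-N(8\eta)^p$. Averaging the excess gives
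$$6\delta\ge\big(1-N(8\eta)^p-2/n\big)-(1-\eta).$$
Thus $N(8\eta)^p\ge9\delta-6\delta-2/n\ge\delta$. ■

For fixed $p$ and large $n$, attaining the minimax order for bounded problems therefore takes at least a constant times $(n/\log n)^{p-1}$ queries, while our algorithm uses $O(n^{p+1})$.

## 7 Final Remarks

Mixing the controls removes the convergence hypothesis from the adaptive central limit theorem and brings the limiting variance down to at most the global minimum. For Lipschitz families, it also attains the smallest possible worst-case order of excess variance among unbiased estimators, for every square-integrable law of the envelope. The method is best suited to small $p$ and to replications that are expensive compared with evaluations of $h$. We make no claim that it beats stochastic approximation at equal computing time, and we have not tested it numerically.

The constants in our upper and lower bounds are far apart. For biased estimators, Theorem 6(ii) matches the upper bound only after $Q$ is truncated at $Q(17/n)$. This is enough for moment classes, but it leaves open how much bias can gain when very rare events dominate $\rho_n(Q)$.

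## Appendix: Additional Proofs

**Proof of Lemma 7**

Let $\mathcal G$ be the $\sigma$-field generated by $(U_k,I_k,Z_k)_{k\le n}$. These variables form an exponential family with information $nV(t)$. It remains to bound the expected conditional information in the $\omega_k$ given $\mathcal G$.

Group the replications into cells according to the value of $(j(U_k),I_k)$. Each cell has its own independent sign $s_j(i)$. Given $\mathcal G$, the cells are therefore independent, and their informations add.

Fix a cell with $N$ members, and write $\epsilon$ for its value of $\epsilon_j$. For $k$ in the cell, put
$$g_k=g(U_k),\qquad b_k=\epsilon\,(Z_k-\tanh(tg_k)),\qquad a_k=\operatorname{artanh}b_k .$$
A dot will denote differentiation in $t$. Since $|b_k|\le3\epsilon/2$ and $\epsilon\le1/32$,
$$|a_k|\le1.6\,\epsilon,\qquad|\dot a_k|\le1.1\,\epsilon g_k. \tag{12}$$
With $A=\sum_k\omega_ka_k$, the conditional probability of the observed signs in the cell is
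$$2^{-N}\cdot\frac12\sum_{s=\pm1}\prod_k(1+s\,\omega_kb_k)=2^{-N}\cosh(A)\prod_k(1-b_k^2)^{1/2}.$$
The conditional score is thus $\dot A\tanh A$ plus a $\mathcal G$-measurable term. It has conditional mean zero, so the conditional information of the cell is
$$\operatorname{var}(\dot A\tanh A\mid\mathcal G)\le E[A^2\dot A^2\mid\mathcal G].$$

Given $\mathcal G$ and the sign of the cell, the $\omega_k$ are independent. Their means are at most $3\epsilon/2$ in absolute value, their variances at most 1, and their fourth central moments at most 3. Put $\Lambda=\epsilon^2N$. For any $\mathcal G$-measurable coefficients $d_k$, separating the mean from the centered sum gives the conditional $L^4$ bound
$$\Big\|\sum_kd_k\omega_k\Big\|_4^2\le\Big(3^{1/4}+\tfrac32\sqrt\Lambda\Big)^2\sum_kd_k^2\le4(1+\Lambda)\sum_kd_k^2 .$$
Apply this to $A$ and to $\dot A$. By (12) and the Cauchy–Schwarz inequality,
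$$E[A^2\dot A^2\mid\mathcal G]\le50\,\Lambda(1+\Lambda)^2\sum_k\epsilon^2g_k^2 .$$
Let $\Lambda_k$ be the value of $\Lambda$ for the cell containing replication $k$. Summing over the cells, we obtain
$$\mathcal I(t)\le nV(t)+50\sum_{k=1}^nE\big[\epsilon^2(U_k)g^2(U_k)\,\Lambda_k(1+\Lambda_k)^2\big]. \tag{13}$$

A cell at level $j$ has probability at most $2\cdot64^j/n$. Given $(U_k,I_k)$ with $j(U_k)=j$, the number of other members of its cell is therefore binomial with mean $x\le2\cdot64^j$. The third moment of this binomial is at most $x^3+3x^2+x\le(1+x)^3$. So the conditional $L^3$ norm of $\Lambda_k$ is at most
$$\epsilon_j^2\,(2+2\cdot64^j)\le\frac1{256}.$$
By Hölder's inequality, the conditional mean of $50\Lambda_k(1+\Lambda_k)^2$ is at most $\frac{50}{256}\big(\frac{257}{256}\big)^2<\frac14$. Substituting in (13) completes the proof. ■
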